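# Collapsibility and Decomposition in Quasi-Symmetric Graphical Log-Linear Models: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gottard, Marchetti and Agresti stated a decomposition formula for maximum likelihood estimates in quasi-symmetric graphical models, and a graphical condition for these estimates to be collapsible onto a margin. Using only the likelihood equations, we give a short proof of the formula and of the sufficiency of the condition. The same argument proves necessity when the boundary of the discarded variables contains no coloured edge. Without that restriction necessity is false, as two small examples show. A separate, longer argument gives a corrected condition that is necessary and sufficient for every coloured graph.

*Key words:* collapsibility, coloured graph, decomposition, likelihood equations, quasi-symmetry

## 1. Introduction

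A large contingency table is easier to analyse when the fit of a model can be recovered from its margins. For graphical log-linear models (Darroch *et al.*, 1980), the graph shows when this is possible. Asmussen & Edwards (1983) proved that fitting commutes with marginalization onto a set $a$ exactly when each connected component of the complement $a^c$ has a complete boundary. See Frydenberg (1990) for mixed models and Heng *et al.* (2025) for a recent formulation through separators.

Gottard *et al.* (2011), hereafter GMA, introduced *quasi-symmetric (QS) graphical models*, in which edge colours impose symmetries and equalities on the interactions. Write $\mathrm{col}(a)$ for the set of colours on edges within $a$, black not being a colour. Their proposition 2 factorizes the maximum likelihood (ML) estimate along a decomposition $(a,b)$ with $\mathrm{col}(a)\cap\mathrm{col}(b)=\emptyset$. Their proposition 3 asserts that the estimates are collapsible onto $a$ if and only if

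(i) each connected component of $a^c$ has a complete boundary, and

(ii) $\mathrm{col}(a)\cap\mathrm{col}(\mathrm{cl}(a^c))=\emptyset$.

Their proofs start from the decomposition and collapsibility theorems for unconstrained models, and then follow the effect of the constraints on the sufficient statistics.

In this article, we work directly with the linear space of log-means and use neither of those theorems. Sufficiency comes from summing out one component at a time, necessity from one explicit test function, and the decomposition formula follows in a few lines.

The second assertion of GMA cannot be proved as printed, because (ii) is not necessary. That condition combines two requirements: no colour is shared by an edge within $a$ and an edge not within $a$, and $\mathrm{bd}(a^c)$ contains no coloured edge. The short proof establishes the sufficiency of (i) and (ii), the necessity of (i), and the necessity of the first requirement, all without restriction. The second requirement can fail for a collapsible model, and we determine exactly what replaces it.

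Several ingredients are borrowed. Proposition 1 below adapts the equivalence of model and estimate collapsibility in Asmussen & Edwards (1983), and summation by components is also familiar from their setting. Factorizing estimates by means of the likelihood equations is classical (Haberman, 1974; Lauritzen, 1996), and Améndola *et al.* (2019, theorem 5.5) give a general version for toric fibre products. Our test function is the energy of a ferromagnetic Ising model.

Section 2 fixes notation, and section 3 contains the whole of the short proof. Section 4 presents the counterexamples, section 5 derives the corrected condition, and section 6 concludes. Graph terminology is collected in the appendix.

## 2. QS graphical models

### 2.1. The model space

Let $G=(V,E)$ be a graph in which each edge is black or coloured. The variable at node $v$ has levels $1,\dots,r_v$, with $r_v\ge2$, and all endpoints of edges of a given colour have the same number of levels. Let $\mathcal I$ be the set of cells $i=(i_v)_{v\in V}$, and let $\mathcal I_a$ be the set of marginal cells $i_a$. The $a$-margin of a table $\mu$ is written $\mu(i_a)$.

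Every real function on $\mathcal I$ has a unique expansion $f=\sum_{d\subseteq V}f^d$, where the *interaction* $f^d$ depends only on $i_d$ and sums to zero over each of its indices. Call a complete set of at least two nodes *monochromatic* if all its edges have one colour. The following restates definition 1 of GMA.

**Definition 1.** *The QS graphical model of $G$ consists of the positive tables $\mu$ with $\log\mu\in L$, where $L$ is the linear space of functions $f$ such that*

(Q1) *$f^d=0$ if $d$ is not complete;*

(Q2) *$f^d$ is symmetric in $i_v$ and $i_w$ if $vw$ is a coloured edge within $d$;*

(Q3) *$f^d$ and $f^{d'}$ are the same array if $d$ and $d'$ are monochromatic sets of the same size and colour.*

The arrays in (Q3) are fully symmetric by (Q2), so the order of their indices is immaterial. Constants and main effects are unconstrained. We write $L_a$ for the space defined by the induced subgraph $G_a$, with its colours, and we also regard its elements as functions on $\mathcal I$.

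### 2.2. Model fitting

We use the following standard result (Birch, 1963; Haberman, 1974), valid under Poisson or multinomial sampling for any linear space $L$ containing the constants. For a positive table $n$, the ML estimate $\hat\mu$ exists and is the unique positive table satisfying

$$
\log\hat\mu\in L,\qquad \sum_i\{\hat\mu(i)-n(i)\}f(i)=0\quad\text{for all } f\in L. \tag{1}
$$

Let $\hat\mu_a$ be the estimate obtained by fitting $L_a$ to the margin $n(i_a)$.

**Definition 2.** *The model is estimate collapsible onto $a$ if $\hat\mu(i_a)=\hat\mu_a(i_a)$ for every positive table $n$ and every $i_a$.*

Allowing only integer counts gives the same notion, since $\hat\mu$ is continuous and homogeneous in $n$. For a table with zeros, (1) still characterizes the estimate whenever it exists, so the identities for estimates proved below hold in that case too.

## 3. Properties of QS graphical models

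### 3.1. Collapsibility

We first remove the data from the problem.

**Proposition 1.** *The model is estimate collapsible onto $a$ if and only if*

(A) *$L_a\subseteq L$, and*

(B) *$\log\mu(i_a)\in L_a$ whenever $\log\mu\in L$.*

*Proof.* Under (A) and (B), the $a$-margin of $\hat\mu$ satisfies (1) for $L_a$, so it equals $\hat\mu_a$.

Conversely, assume collapsibility. Taking $n=\mu$ in the model gives $\hat\mu=\mu$, and hence (B). Next take $n=1+h$, with $h$ small and orthogonal to $L$. Then $\hat\mu=1$ by (1), so $\hat\mu_a$ is the margin of the table $1$. The likelihood equations for $L_a$ now say that $h$ is orthogonal to $L_a$. This proves (A). ∎

From now on, $K$ ranges over the connected components of $a^c$. Consider the conditions

(C1) every $\mathrm{bd}(K)$ is complete;

(C2) no colour occurs both on an edge of $G_a$ and on an edge not in $G_a$;

(C3) no $\mathrm{bd}(K)$ contains a coloured edge.

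**Proposition 2.** *Conditions* (C1)–(C3) *together are sufficient for estimate collapsibility onto $a$. Conditions* (C1) *and* (C2) *are necessary.*

*Proof. Sufficiency:* By (C2), no equality in (Q3) links a subset of $a$ to a set meeting $a^c$. This gives (A).

For (B), let $f=\log\mu\in L$. A complete set that meets $K$ lies in $K\cup\mathrm{bd}(K)$. Hence $f=f_a+\sum_Kf_K$, where $f_a=\sum_{d\subseteq a}f^d$ belongs to $L_a$, and $f_K=\sum_{d\cap K\ne\emptyset}f^d$ depends only on $i_K$ and $i_{\mathrm{bd}(K)}$. Summing over $i_{a^c}$ gives

$$
\log\mu(i_a)=f_a+\sum_K g_K,\qquad g_K=\log\sum_{i_K}\exp f_K. \tag{2}
$$

Each $g_K$ is a function of $i_{\mathrm{bd}(K)}$. As $\mathrm{bd}(K)$ is complete and has only black edges, every such function lies in $L_a$.

*Necessity:* Assume (A) and (B). Let $s_u$ be the indicator of $i_u=2$, and put

$$
q_G=\sum_{uu'\in E}s_us_{u'}.
$$

The interaction of $q_G$ on an edge $uu'$ is $(s_u-1/r_u)(s_{u'}-1/r_{u'})$, and it has no other interactions of order two or more. Thus $q_G\in L$, whatever the colouring.

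Likewise $q_{G_a}\in L_a\subseteq L$. Its interactions are non-zero on the edges of $G_a$ and zero on all other edges, so (Q3) forces (C2).

Suppose that $v,w\in\mathrm{bd}(K)$ are distinct and not adjacent. Let $U=a^c\cup\{v,w\}$, and, taking degrees in $G_U$, put

$$
f=2q_G-\sum_{u\in U}\deg(u)\,s_u\in L.
$$

On cells equal to 1 outside $U$, the value $-f$ counts the edges $uu'$ of $G_U$ with $s_u\ne s_{u'}$. Take $\mu=t^f$ with $t>|\mathcal I|$. Let $m_{jl}$ be its $a$-margin at the cell with $i_v=j$, $i_w=l$ and all other indices 1.

The cells constant on $U$ give $m_{11},m_{22}\ge1$. Since $G_U$ contains a path from $v$ to $w$, every cell contributing to $m_{12}$ or $m_{21}$ has $f\le-1$, so $m_{12},m_{21}<1$. But (B) and (Q1) require $m_{11}m_{22}=m_{12}m_{21}$. This contradiction proves (C1). ∎

Condition (i) of GMA is (C1). An edge lies within $\mathrm{cl}(a^c)$ exactly when it is not in $G_a$ or lies within $\mathrm{bd}(a^c)$. Therefore (ii) says that (C2) holds and that $\mathrm{bd}(a^c)$ contains no coloured edge, the latter implying (C3). Proposition 2 thus shows that (i) and (ii) are always sufficient, and that they are necessary whenever $\mathrm{bd}(a^c)$ contains no coloured edge.

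### 3.2. Coloured decomposition

We now obtain proposition 2 of GMA in full.

**Proposition 3.** *Let $a\cup b=V$, let $c=a\cap b$ be complete and separate $a\setminus c$ from $b\setminus c$, and let $\mathrm{col}(a)\cap\mathrm{col}(b)=\emptyset$. Then the model is estimate collapsible onto $a$, $b$ and $c$, and*

$$
\log\hat\mu(i)=\log\hat\mu_a(i_a)+\log\hat\mu_b(i_b)-\log\hat\mu_c(i_c).
$$

*Proof.* The edges within $c$ are black, and every complete set lies in $a$ or in $b$. Each component of $a^c$, $b^c$ or $c^c$ has its boundary in $c$. Hence (C1)–(C3) hold for each of $a$, $b$ and $c$, and proposition 2 gives collapsibility.

By (Q1), $\hat\mu$ is a function of $i_a$ times a function of $i_b$. So $\hat\mu(i)\hat\mu(i_c)=\hat\mu(i_a)\hat\mu(i_b)$, and we may replace the three margins by $\hat\mu_c$, $\hat\mu_a$ and $\hat\mu_b$. ∎

## 4. Examples

A coloured edge within $\mathrm{bd}(a^c)$ violates (ii), but need not tie any parameter of $G_a$ to a parameter outside it. The necessity argument of GMA overlooks this case. In both examples below, all variables have the same number of levels, which may be three or more.

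*Example 1.* Take the path with edges 12, 23 and 34, where 23 is red and the others are black, and let $a=\{2,3\}$. The components $\{1\}$ and $\{4\}$ have boundaries $\{2\}$ and $\{3\}$, so the model is estimate collapsible by proposition 2. Yet $\mathrm{cl}(a^c)=V$, and red belongs to both sets in (ii).

Treating the components separately does not repair the condition, since even (C3) is not necessary.

*Example 2.* Take a triangle with 13 and 23 red and 12 blue, and let $a=\{1,2\}$. Then $L_a$ defines the ordinary QS model for a square table, and (A) holds by (C2). For $K=\{3\}$,

$$
f_K=f^{3}+f^{13}+f^{23}+f^{123}.
$$

The arrays $f^{13}$ and $f^{23}$ are equal, and the two red edges make $f^{123}$ fully symmetric. Hence $f_K$, and with it $g_K$, is symmetric in $i_1$ and $i_2$. So $g_K\in L_a$, and (2) gives (B). The model is estimate collapsible, although the boundary of $K$ contains the blue edge.

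## 5. Coloured edges in a boundary

This section settles the case that proposition 2 leaves open. Nothing above depends on it.

### 5.1. The exact condition

Fix a component $K$. For $k\in K$, let $N_k$ be the set of its neighbours in $a$. Two distinct nodes $v,w$ are *partners* if $N_k=\{v,w\}$ for some $k\in K$.

**Definition 3.** *A node $v\in\mathrm{bd}(K)$ is paired if*

(T1) *each neighbour $k\in K$ of $v$ has exactly two edges into $a$, and these have the same colour;*

(T2) *every triangle $\{k,k',v\}$ with $k,k'\in K$ is monochromatic.*

*Two nodes are twins in $K$ if both are paired and each is the only partner of the other.*

Twin pairs are disjoint. Let $\Gamma_K$ be the group of permutations of $a$ generated by their transpositions.

**Proposition 4.** *A QS graphical model is estimate collapsible onto $a$ if and only if* (C1) *and* (C2) *hold and, for every $K$ and every coloured edge $vw$ within $\mathrm{bd}(K)$,*

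(C4) *$r_v=2$, or $v$ and $w$ are twins in $K$;*

(C5) *every edge with the colour of $vw$ is an image of $vw$ under $\Gamma_K$.*

*Proof of sufficiency.* As before, (C2) gives (A). By (2), it remains to show that $g_K\in L_a$.

Let $v,w$ be twins, and let $d$ be a complete set containing some $k\in K$. If $d$ contains both twins, $f^d$ is symmetric in $(i_k,i_v)$ and in $(i_k,i_w)$, and hence in $(i_v,i_w)$. If it contains just one, say $v$, then $d=e\cup\{v\}$ with $e\subseteq K$. By (T1) and (T2), the sets $e\cup\{v\}$ and $e\cup\{w\}$ are monochromatic with the same colour, so swapping $i_v$ and $i_w$ exchanges their interactions. Thus $f_K$ and $g_K$ are invariant under $\Gamma_K$.

The interactions of $g_K$ vanish except on subsets of $\mathrm{bd}(K)$, so (C1) gives (Q1). Condition (C4) gives (Q2), by invariance for twins, and because a zero-sum array is automatically symmetric in two binary indices.

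For (Q3), only colours occurring within $\mathrm{bd}(K)$ matter. By (C5), the edges of such a colour lie in one orbit of $\Gamma_K$. An orbit is a single edge or a complete bipartite graph, so it contains no triangle. Invariance makes the interactions on its edges equal. ∎

### 5.2. Necessity

Assume estimate collapsibility, so that (A), (B), (C1) and (C2) hold, and fix $K$. Write $x,x'$ for cells of $\mathcal I_a$ and $y$ for a cell of $\mathcal I_K$. Put $x\sim x'$ if $f_K(x,y)-f_K(x',y)$ is constant in $y$ for every $f\in L$. Cells that agree on $\mathrm{bd}(K)$ are equivalent.

The first lemma uses the irreducibility of the partition function of a connected graph. Scott & Sokal (2005, section 2.6) prove such a result for the lattice gas.

**Lemma 1.** *An integer-valued function $\ell$ on $\mathcal I_a$ that is orthogonal to $L_a$ sums to zero over each equivalence class.*

*Proof.* Choose $f\in L$ such that

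- $f_K(x,\cdot)-f_K(x',\cdot)$ is non-constant for every inequivalent pair $x,x'$;
- for every $x$, the function $f_K(x,\cdot)$ has a non-zero interaction on every edge within $K$.

This excludes only finitely many proper subspaces of $L$, since $q_G$ meets all requirements of the second kind. Define the polynomials

$$
P_x(z)=\sum_y \exp\{f_K(x,y)\}\prod_{k\in K}z_{k,y_k}.
$$

Then $P_x$ and $P_{x'}$ are proportional exactly when $x\sim x'$.

Each $P_x$ is irreducible. Indeed, it is homogeneous of degree one in each block $(z_{k,1},\dots,z_{k,r_k})$, so any factor is homogeneous of degree zero or one in each block. A proper factorization would therefore split $K$ into two non-empty parts, and $f_K(x,\cdot)$ into a sum of functions of these parts. Some edge joins the parts, and its interaction would vanish.

For positive $z$, the table $e^{f(i)}\prod_{k\in K}z_{k,i_k}$ belongs to the model, because main effects are free. Its $a$-margin at $x$ is $P_x(z)$ times a positive factor that does not involve $z$. By (B), the product $\prod_xP_x(z)^{\ell(x)}$ is constant in $z$. Unique factorization gives the claim. ∎

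**Lemma 2.** *Suppose that $x\sim x'$ and $x_v\ne x'_v$, with $v\in\mathrm{bd}(K)$. Then $v$ is paired, and $(x'_v,x'_w)=(x_w,x_v)$ for every partner $w$ of $v$.*

*Proof.* For each $r\ge2$, fix a zero-sum vector $\sigma_r$ with $r$ distinct non-zero entries. Put $\xi_u=\sigma_{r_u}(x_u)$ and $\xi'_u=\sigma_{r_u}(x'_u)$, so that $\xi_v\ne\xi'_v$.

For a monochromatic set $d$, let $[d]$ be the family of monochromatic sets of its size and colour. For any other complete set, let $[d]=\{d\}$. The function $\sum_{d'\in[d]}\prod_{u\in d'}\sigma_{r_u}(i_u)$ lies in $L$. Comparing its interactions in $y$ at $x$ and at $x'$ gives, for non-empty $e\subseteq K$,

$$
\sum_{b\subseteq a:\ b\cup e\in[d]}\ \prod_{u\in b}\xi_u=\sum_{b\subseteq a:\ b\cup e\in[d]}\ \prod_{u\in b}\xi'_u. \tag{3}
$$

Let $k\in K$ be adjacent to $v$, and take $e=\{k\}$. If $b\subseteq N_k$ and $|b|\ge2$, then $b\cup e$ is complete by (C1) and not monochromatic by (C2). Hence $\prod_{u\in b}\xi_u=\prod_{u\in b}\xi'_u$. If $|N_k|\ge3$, dividing the product over a triple containing $v$ by the product over its other two nodes gives $\xi_v=\xi'_v$. Therefore $|N_k|\le2$.

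For $d=\{k,v\}$, the left side of (3) cannot consist of $\xi_v$ alone. So $N_k=\{v,w\}$, with $kv$ and $kw$ of the same colour, which is (T1). The pairs $(\xi_v,\xi_w)$ and $(\xi'_v,\xi'_w)$ have the same sum and product but are unequal. One is thus the reverse of the other, and the same holds for the levels.

Finally, take $e=\{k,k'\}$ for a triangle $d=\{k,k',v\}$ with $k,k'\in K$. Again the left side of (3) cannot be $\xi_v$ alone, so $d$ is monochromatic. This is (T2). ∎

In particular, equivalent cells never differ at exactly one node of $\mathrm{bd}(K)$. If they differ at exactly two, those nodes are twins.

*Proof of necessity in proposition 4.* Let $vw$ be a coloured edge within $\mathrm{bd}(K)$.

*Condition* (C4). Suppose that $r_v\ge3$, and fix all indices in $a$ other than $(x_v,x_w)$. Let $\ell$ be $1$ at $(1,2),(2,3),(3,1)$, be $-1$ at $(2,1),(3,2),(1,3)$, and vanish at all other cells. This function annihilates every interaction that omits $v$ or $w$, and every interaction symmetric in them. It is therefore orthogonal to $L_a$.

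By lemma 1, the cell $(1,2)$ is equivalent to one of the three negative cells. It differs from $(3,2)$ and from $(1,3)$ at a single node, so $(1,2)\sim(2,1)$. Hence $v$ and $w$ are twins.

*Condition* (C5). Let $v'w'$ be another edge of the same colour, which lies in $G_a$ by (C2). With $\tau=(1,-1,0,\dots,0)$, the function

$$
\ell(x)=\tau(x_v)\tau(x_w)-\tau(x_{v'})\tau(x_{w'})
$$

is orthogonal to $L_a$ by (Q3). By lemma 2, the cells equal to 1 on $\mathrm{bd}(K)$ form an equivalence class. If $v'$ or $w'$ were outside $\mathrm{bd}(K)$, the second product would sum to zero over this class and the first would not. So lemma 1 gives $v',w'\in\mathrm{bd}(K)$.

Let $D$ be the symmetric difference of $\{v,w\}$ and $\{v',w'\}$. For $u\in D$, let $x^u$ be the cell with 2 at $u$ and 1 elsewhere. Then $\ell(x^u)=-2$ if $u\in\{v,w\}$, and $\ell(x^u)=2$ otherwise. Lemma 1 provides $x'\sim x^u$ with $\ell(x')$ of the opposite sign, so the two cells differ on $\mathrm{bd}(K)$.

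By lemma 2, every changed node of $\mathrm{bd}(K)$ is paired and exchanges unequal levels with each of its partners. Any such exchange must involve $u$. It follows that $u$ is paired, and that each partner of $u$ is paired and has $u$ as its only partner. Moreover, on $\mathrm{bd}(K)$, the cell $x'$ equals 2 at the partners of $u$ and 1 elsewhere.

Since $\ell(x')\ne0$, some partner $u'$ of $u$ lies in $D$. Applying the preceding argument to $u'$ shows that $u'$ is the only partner of $u$. So $u$ and $u'$ are twins, and $x'$ agrees with $x^{u'}$ on $\mathrm{bd}(K)$. The sign of $\ell(x')$ shows that $u$ and $u'$ belong to different edges of the pair $vw,v'w'$.

Thus each node of $\{v,w\}\setminus\{v',w'\}$ has its twin in $\{v',w'\}\setminus\{v,w\}$. The corresponding transpositions carry $vw$ to $v'w'$. ∎

## 6. Discussion

The colours enter the short proof in a limited way. They decide whether $L_a\subseteq L$, and whether $L_a$ can absorb the terms $g_K$. The test function $q_G$ respects every colouring, which is why complete boundaries remain necessary under the constraints. When all edges are black, proposition 2 proves the criterion of Asmussen & Edwards (1983) for graphical models.

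Proposition 4 also locates the exceptions to the condition of GMA. A coloured edge within $\mathrm{bd}(a^c)$ can be harmless because it lies in no single $\mathrm{bd}(K)$, because its variables are binary, or because its endpoints are twins. If $a^c$ is connected, all variables have at least three levels and there are no twins, then (C4) reduces to (C3), and conditions (i) and (ii) are necessary and sufficient as printed.

## References

Améndola, C., Kosta, D. & Kubjas, K. (2019). Maximum likelihood estimation of toric Fano varieties. arXiv:1905.07396.

Asmussen, S. & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

Birch, M. W. (1963). Maximum likelihood in three-way contingency tables. *J. Roy. Statist. Soc. Ser. B* **25**, 220–233.

Darroch, J. N., Lauritzen, S. L. & Speed, T. P. (1980). Markov fields and log-linear interaction models for contingency tables. *Ann. Statist.* **8**, 522–539.

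Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790–805.

Gottard, A., Marchetti, G. M. & Agresti, A. (2011). Quasi-symmetric graphical log-linear models. *Scand. J. Statist.* **38**, 447–465.

Haberman, S. J. (1974). *The analysis of frequency data*. University of Chicago Press, Chicago.

Heng, P., He, S., Sun, Y. & Guo, J. (2025). Revisiting Madigan and Mosurski: collapsibility via minimal separators. arXiv:2510.09024.

Lauritzen, S. L. (1996). *Graphical models*. Oxford University Press, Oxford.

Scott, A. D. & Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* **118**, 1151–1261.

## Appendix: graph theory

Graphs are finite, undirected and simple. An edge lies *within* a set $a$ if both endpoints belong to $a$, and these edges form the *induced subgraph* $G_a$. A set is *complete* if its nodes are pairwise adjacent. The *connected components* of $a^c=V\setminus a$ are the maximal subsets of $a^c$ that induce connected subgraphs.

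The *boundary* $\mathrm{bd}(b)$ consists of the nodes outside $b$ with a neighbour in $b$, and the *closure* is $\mathrm{cl}(b)=b\cup\mathrm{bd}(b)$. A set $c$ *separates* two sets if every path between them meets $c$. These notions take no account of colour.
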